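# The Clarke sensitivities of piecewise affine systems and the feasible sets of non-smooth predictive safety filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter (PSF) constrains the input through the derivative of a backup flow with respect to its initial state. For continuous piecewise affine (PWA) systems, this derivative is replaced by the set-valued Clarke sensitivity, which was recently asserted to be a polytope under an invertibility assumption. This paper determines which sets really occur. Up to affine isomorphism, and with the state dimension free, the finite-horizon Clarke sensitivities of continuous PWA systems are exactly the nonempty compact convex sets definable from polynomials and from the exponential and sine functions on bounded intervals. Every such set with the origin in its interior is also the feasible input set of a PSF at the equilibrium of a contracting backup system. Hence, even with two inputs, the PSF can fail to have any exact mixed-binary quadratic, semidefinite, or exponential-cone description. When the backup trajectory avoids a critical set, the sensitivity is single-valued and Hölder continuous with exponent $1/n$ in dimension $n$. This exponent is sharp for $n\ge2$. For piecewise $C^1$ constraint functions, a trajectory that satisfies the filter inequalities with a single computable sensitivity matrix is still safe.

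## I. Introduction

### A. Background

Backup control barrier functions (CBFs) enlarge a small safe set by simulating a known backup controller over a finite horizon [2], [3]. The resulting PSF accepts an input if the simulated safety margins do not decrease too quickly. Testing this requires the sensitivity of the backup flow, which for a smooth system solves a linear differential equation.

Contact, saturation, and ReLU controllers give PWA closed loops, whose flows need not be differentiable. He, Alan, Shi, van den Boom, and De Schutter [1] therefore introduced the *all-elements PSF*, which imposes the CBF inequalities for every element of the Clarke sensitivity. To implement it, they identify this set with the convex hull of finitely many products of matrix exponentials [1, Proposition 2]. The filter then becomes a quadratic or mixed-integer quadratic program. Their safety theorem also assumes that the filter is locally Lipschitz.

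Both the tractability and the regularity of this filter depend on what the Clarke sensitivity of a PWA flow can be.

### B. Contributions

Call a set *elementary* if it is definable from polynomials and from $\exp$ and $\sin$ on bounded intervals (Definition 2). All systems below are continuous and PWA, and all horizons are finite.

1. We prove that a nonempty compact convex set is affinely isomorphic to a Clarke sensitivity, in some state dimension, if and only if it is elementary (Theorem 1). For semialgebraic subsets of $\mathbb R^d$, dimension $3d+7$ suffices. Both inclusions in [1, Proposition 2] fail, even under its invertibility assumption (Examples 1 and 2).

2. Among compact convex sets with the origin in their interior, the feasible sets of the all-elements PSF with semialgebraic data are exactly the elementary ones (Theorem 2). All of them occur at equilibria of contracting backup systems. This excludes a general exact reformulation in the standard mixed-binary conic formats (Corollary 1). Even approximating the Clarke sensitivity is NP-hard (Corollary 2).

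3. Along trajectories that avoid a critical set, the flow is of class $C^{1,1/n}$ (Theorem 3). For $n\ge2$, neither the sensitivity nor the filter need have a better exponent, even with one active constraint.

4. For piecewise $C^1$ constraint functions, we show that the finite implementation in [1] still certifies the safety of every trajectory that satisfies its inequalities (Proposition 2). No invertibility or Lipschitz assumption is needed. This last result applies a chain rule of Marx and Pauwels [9].

### C. Related work

**Predictive safety filters.** Backup CBFs for smooth systems were developed in [2], [3], and [4] compares them with other backup-based filters. The regularity of optimization-based controllers is studied in [5] under smoothness assumptions on the problem data. Theorem 3 shows how much of that smoothness survives for PWA dynamics.

**Sensitivity of non-smooth flows.** A variational inclusion gives an outer estimate of the Clarke sensitivity [6, Theorem 7.4.1]. Directional and lexicographic derivatives of flows are computed in [7], [8]. The variational inclusion obeys a chain rule along curves, although it can overestimate the Clarke sensitivity [9]. Transversal switching gives piecewise smooth flows [10], and quadratic grazing in a continuous vector field gives a $3/2$-power singularity [11]. These works do not determine the possible shapes of the Clarke sensitivity. Our necessity proof rests on the uniform switching bounds of [12], [13].

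**Universality.** Every compact convex set of matrices is the Clarke derivative of some Lipschitz map [14]. Here the map must be the exact flow of a vector field with finitely many affine pieces. Moreover, no auxiliary state can be initialized, because the Clarke derivative sees all nearby initial states. We handle this with the cancellation technique of Ben-Or and Cleve [15], which also underlies catalytic computation [16]. Hardness results for discretized PWA neural differential equations appear in [17].

### D. Notations

We write $a_+=\max\{a,0\}$. The map $\operatorname{clip}_a$ truncates each coordinate to $[-a,a]$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|_\infty$, and $e_j$ is a coordinate vector. The functions $\exp$ and $\sin$ act on vectors coordinatewise. An *exp-sine polynomial* in $\xi\in\mathbb R^l$ is a polynomial in $(\xi,e^\xi,\sin\xi)$.

## II. Preliminaries

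### A. Predictive safety filters for PWA systems

Consider a continuous PWA plant $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and $u$ in a polyhedron $U$. A continuous PWA backup controller $\pi_{\rm b}$ gives the closed loop

$$\dot x=f_{\rm b}(x)=D_ix+d_i\quad\text{for }x\in\mathcal R_i. \tag{1}$$

The $\mathcal R_i$ are finitely many closed full-dimensional polyhedra that have disjoint interiors and cover $\mathbb R^n$. The field $f_{\rm b}$ is globally Lipschitz, and its flow is denoted by $\phi_{\rm b}(x,\tau)$.

**Definition 1 (Clarke derivative).** For a locally Lipschitz map $g$, the set $\partial_{\rm C}g(x)$ is the convex hull of all limits of $Dg(x_k)$, where $x_k\to x$ through points of differentiability. The *Clarke sensitivity* $\partial_{\rm C}\phi_{\rm b}(x,\tau)$ is the Clarke derivative of $\phi_{\rm b}(\cdot,\tau)$.

For scalar $g$, any null set may be excluded when choosing the points $x_k$ [6, Theorem 2.5.1]. For vector-valued $g$, we have $e_j^T\partial_{\rm C}g=\partial_{\rm C}(e_j^Tg)$ [6, Theorem 2.6.6].

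Let $X=\{h_X\ge0\}$ and $S_{\rm b}=\{h_{\rm b}\ge0\}$, with $h_X$ and $h_{\rm b}$ locally Lipschitz. Let $\Phi$ be the set of states whose backup trajectory stays in $X$ on $[0,T]$ and ends in $S_{\rm b}$. Given $\alpha,\alpha_{\rm b}\in\mathcal K_\infty$, the all-elements PSF returns the input $\pi_{\rm safe}(x)\in U$ nearest to a reference $\pi_{\rm r}(x)$, subject to

$$
\begin{aligned}
pQf(x,u)&\ge-\alpha(h_X(\phi_{\rm b}(x,\tau)))&&\forall p\in\partial_{\rm C}h_X(\phi_{\rm b}(x,\tau)),\ Q\in\partial_{\rm C}\phi_{\rm b}(x,\tau),\ \tau\in[0,T],\\
pQf(x,u)&\ge-\alpha_{\rm b}(h_{\rm b}(\phi_{\rm b}(x,T)))&&\forall p\in\partial_{\rm C}h_{\rm b}(\phi_{\rm b}(x,T)),\ Q\in\partial_{\rm C}\phi_{\rm b}(x,T).
\end{aligned}\tag{2}
$$

The standing assumption on the backup pair in [1] is as follows.

**Assumption 1.** We have $\pi_{\rm b}(X)\subseteq U$ and $S_{\rm b}\subseteq X$. In addition, $pf_{\rm b}(x)\ge-\alpha_{\rm b}(h_{\rm b}(x))$ for all $x\in S_{\rm b}$ and $p\in\partial_{\rm C}h_{\rm b}(x)$.

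**Lemma 1 (Bounded switching [12], [13]).** For every bounded set of initial states and every $T$, there is an $M$ with the following property. Each corresponding trajectory of (1) on $[0,T]$ consists of at most $M$ arcs, each contained in one region.

Split $[0,\tau]$ into the maximal open intervals on which the set $I_k$ of regions containing the trajectory is constant. Let $s_1,\dots,s_m$ be their lengths. The finite *Aumann sensitivity* computed in [1] is

$$Q_{\rm A}(x,\tau)=\{e^{s_mD_{i_m}}\cdots e^{s_1D_{i_1}}:\ i_k\in I_k\}. \tag{3}$$

### B. Elementary sets

**Definition 2 (Elementary set).** A set $S\subseteq\mathbb R^d$ is *elementary* if, for some $l$ and some semialgebraic set $\Sigma$,

$$S=\{x:\ (x,\xi,e^\xi,\sin\xi)\in\Sigma\ \text{ for some }\xi\in(0,1)^l\}.$$

A function is elementary if its graph is.

By the addition formulas, $\exp$, $\sin$, and $\cos$ are elementary on every bounded interval. The elementary sets are thus the existentially definable sets of the real field with restricted exponential and sine. The model completeness theorem of van den Dries gives the following.

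**Lemma 2 ([18]).** Elementary sets are closed under finite unions, intersections, complements, products, and projections. Hence any set defined from them by a first-order formula is elementary.

Elementary sets are subanalytic, so the Łojasiewicz inequality applies to them.

**Lemma 3 ([19, Theorem 6.4]).** Let $g_1,g_2$ be continuous elementary functions on a compact cube, and suppose that $g_1$ vanishes wherever $g_2$ does. Then $|g_1|^N\le\kappa|g_2|$ for some positive integer $N$ and some $\kappa>0$.

### C. Problem statement

**Problem 1** (Section III): Which sets are Clarke sensitivities of (1)?

**Problem 2** (Section IV): Which input sets can (2) describe, and do they admit an exact tractable formulation?

**Problem 3** (Section V): How regular is the sensitivity away from the critical set, and which safety guarantee remains for (3)?

## III. Characterization of the Clarke sensitivity

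### A. Main result

Proposition 2 of [1] asserts that $\partial_{\rm C}\phi_{\rm b}=\operatorname{conv}Q_{\rm A}$ whenever all matrices in $\operatorname{conv}Q_{\rm A}$ are invertible. In the next two examples, these matrices are block triangular with fixed invertible diagonal blocks. The invertibility assumption therefore holds at every state and time.

**Example 1.** Let $\dot a=a-b$, $\dot b=b$, and $\dot z=a_+$. Over unit time, $z$ increases by $\int_0^1e^t(a-tb)_+\,dt$. For $b\ne0$, the gradient of this integral is $\psi(s)$ or $\psi(1)-\psi(s)$, where

$$\psi(s)=\int_0^se^t(1,-t)\,dt=\big(e^s-1,\ (1-s)e^s-1\big),\qquad s\in[0,1].$$

Every such value occurs along a ray. Hence $\partial_{\rm C}\phi_{\rm b}(0,1)$ is a copy of the lens bounded by these two arcs, which is not semialgebraic. The set $\operatorname{conv}Q_{\rm A}(0,1)$ is only the chord of the lens.

**Example 2.** Let $\dot\theta=1$, $\dot y=0$, and $\dot z=\operatorname{clip}_{y_+}(\theta)$. Near $x_0=(-1,0,0)$, the time-two flow increases $z$ by $2(\theta+1)y_+$. Therefore $\partial_{\rm C}\phi_{\rm b}(x_0,2)=\{I\}$, whereas $Q_{\rm A}(x_0,2)=\{I,\ I\pm e_3e_2^T\}$.

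Definition 5 of [1] could also be read as allowing arbitrary measurable choices of the mode. That reading enlarges (3), so Example 2 refutes the equality in that case too.

**Theorem 1 (Characterization).** For a nonempty compact convex set $K\subset\mathbb R^d$, the following statements are equivalent:

(i) $K$ is elementary.

(ii) $K$ is affinely isomorphic to $\partial_{\rm C}\phi_{\rm b}(x_0,T)$ for some system (1) of some dimension $n$, some state $x_0$, and some finite $T$.

If (i) holds, then for every integer $k_0\ge2$ the system can be chosen so that $n>d$,

$$\partial_{\rm C}\phi_{\rm b}(0,1)=\{I+e_n\,[\,c^T\ \ 0\,]:\ c\in K\}, \tag{4}$$

and $\phi_{\rm b}(x,1)$ differs from an affine map by $O(|x|^{k_0})$. If $K$ is semialgebraic, $n=3d+7$ suffices.

The flow in (4) is differentiable at the origin, and its expansion to order $k_0-1$ reveals only one point of $K$. We first prove that (ii) implies (i).

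**Proposition 1.** For every closed ball $B$ and every $T$, the set $\{(x,\tau,Q): x\in B,\ \tau\in[0,T],\ Q\in\partial_{\rm C}\phi_{\rm b}(x,\tau)\}$ is elementary.

*Proof.* The flow $\phi_i(x,s)$ of the $i$-th affine mode is a polynomial in $x$, $s$, and finitely many functions $e^{\lambda s}$, $\cos\lambda s$, $\sin\lambda s$. It is therefore elementary for $s\in[0,T]$.

Apply Lemma 1 to a larger ball. On that ball, $x'=\phi_{\rm b}(x,\tau)$ holds if and only if there are indices $i_1,\dots,i_M$, durations $s_k\ge0$ with sum $\tau$, and points $x=x_0,\dots,x_M=x'$ such that

$$x_k=\phi_{i_k}(x_{k-1},s_k),\qquad \phi_{i_k}(x_{k-1},s)\in\mathcal R_{i_k}\quad\forall s\in[0,s_k].$$

This is a first-order formula. Differentiability, Jacobians, and their limits are also first-order notions. So is the convex hull, since $n^2+1$ points suffice by Carathéodory's theorem. Lemma 2 completes the proof. ∎

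### B. Exact computation with PWA flows

For the converse, we use PWA flows to evaluate functions. Let $z=(\omega,r)$, where $\omega\in\mathbb R^k$ collects the *source coordinates* and $r=(r_1,r_2,r_3)$ collects three *registers*.

**Definition 3 (Stage).** A *stage* is a continuous PWA field $F(\theta,z)$ that vanishes for $z=0$ and for all $\theta$ outside a bounded interval. Its *transfer map* sends the value of a solution of $dz/d\theta=F(\theta,z)$ before that interval to its value afterwards.

Let $\mathcal G$ be the set of germs of transfer maps at $z=0$. Placing stages on consecutive intervals composes their transfer maps. The stage $-F(-\theta,z)$ gives the inverse, and $AF(\theta,A^{-1}z)$ gives the conjugate by an invertible matrix $A$. Thus $\mathcal G$ is a group of bi-Lipschitz germs that is invariant under linear conjugation.

Write $[z_j\mathrel{+}=g]$ for the map that adds to $z_j$ a function $g$ of the other coordinates and changes nothing else. Define

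$$\mathcal F=\{\text{germs }g(\omega):\ [r_3\mathrel{+}=g]\in\mathcal G\}.$$

Every $g\in\mathcal F$ is Lipschitz and vanishes at the origin. Membership requires the computation to be exact for all small initial values of the registers.

**Lemma 4 (Closure properties).**

(i) $\mathcal F$ is a vector space that is closed under products. It contains all continuous PWA germs vanishing at $0$.

(ii) $\mathcal F$ is closed under invertible linear changes of $\omega$. It is also closed under substitutions $\omega_j\mapsto\omega_j+q$, where $q\in\mathcal F$ does not depend on $\omega_j$.

(iii) For distinct source coordinates $a,y,b$, some function of these coordinates in $\mathcal F$ equals $ay/b$ whenever $|a|,|y|\le b$ and $b>0$ is small.

(iv) For distinct source coordinates $a,b,\zeta_1,\zeta_2$, there are functions of these coordinates in $\mathcal F$ equal to $be^{a/b}+O(b^2)$ and $b\sin(a/b)+O(b^2)$. The errors are uniform for $0\le a\le b$ and $|\zeta_1|,|\zeta_2|\le b^2$.

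*Proof.* See Appendix A. ∎

The next lemma builds a small function whose support approaches the origin only in prescribed directions. Put $P(\xi)=\prod_{j=1}^l\xi_j(1-\xi_j)$.

**Lemma 5 (Gate).** Every bounded elementary set $S$ can be written as

$$S=\Lambda(Z),\qquad Z=\{\xi\in(0,1)^l:\ E(\xi)=0\},$$

with $\Lambda$ affine and $E$ an exp-sine polynomial.

Fix a positive integer $N$ and source coordinates $b,v\in\mathbb R$ and $w\in\mathbb R^l$. Fix also a vector $\zeta$ of at least two further source coordinates. Then there is a function $\beta(b,v,w,\zeta)\ge0$ in $\mathcal F$ with the following properties near the origin.

(a) If $\beta>0$, then $b>0$, $\xi:=w/b\in(0,1)^l$, $|\zeta|<b^4$, $|v|<b$, and

$$\sqrt b\le P(\xi)^N,\qquad |E(\xi)|\le O(\sqrt b)\,P(\xi)^N. \tag{5}$$

(b) For every $\xi\in Z$ and all sufficiently small $b>0$, there is a point with $w=b\xi$ at which $\beta>0$.

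(c) On the ball of radius $\rho$, the function $\beta$ is $O(\rho^2)$ and has Lipschitz constant $O(\rho)$.

*Proof.* The set $\Sigma$ in Definition 2 is a projection of the zero set of one polynomial. Parametrize an open box containing $S$ affinely by an open unit cube. Parametrize each auxiliary real variable by $(2\xi_j-1)/(\xi_j(1-\xi_j))$ with $\xi_j\in(0,1)$. Clearing denominators gives $E$ and $\Lambda$.

Homogenize $E$ and apply Lemma 4(i) and (iv). This gives $\nu\ge1$ and $\tilde E\in\mathcal F$ such that

$$\hat E:=\tilde E/b^\nu=E(w/b)+O(b)\qquad\text{for }w/b\in[0,1]^l,\ |\zeta|\le b^2.$$

Let $q_1,q_2,\dots$ be the functions

$$w_j,\qquad b-w_j,\qquad b^8-|\zeta|^2,\qquad b^{4lN+2\nu}\big(bP(w/b)^{2N}-\hat E^2-b^2\big). \tag{6}$$

Each is a polynomial in $b,w,\zeta,\tilde E$ without constant term, so each lies in $\mathcal F$. By Lemma 4(i) and (ii), so does

$$\beta=(-v)_+\prod_j(v+q_j)_+ . \tag{7}$$

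We have $\beta>0$ exactly when $0<-v<\min_jq_j$. Positivity of the last function in (6) gives $b<\sqrt b\,P^N$ and $|\hat E|<\sqrt b\,P^N$, which imply (5). The other functions give the rest of (a).

For (b), take $w=b\xi$ and $\zeta=0$. Then $\hat E=O(b)$ and $P(\xi)>0$. All $q_j$ are therefore positive for small $b$, and a suitable $v$ exists.

Property (c) holds because (7) is a product of at least two Lipschitz functions vanishing at $0$. ∎

### C. Proof of Theorem 1

It remains to realize an elementary set $K$. The idea is to subtract two rectified functions whose kinks coincide outside the gate. The thin region between the kinks then carries the desired gradients.

We construct $G\in\mathcal F$ and source coordinates $y\in\mathbb R^d$ such that $\partial_{\rm C}G(0)$ equals $K$ in the $y$-directions and is zero in all other directions. Adding a linear function of $y$ to $G$ translates $K$. This settles the case of a single point. Otherwise it allows us to assume that $0$ lies in the relative interior of $K$.

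**Step 1: Choosing the gate.** Let $\partial K$ be the relative boundary of $K$, and put

$$S=\{(c,\eta):\ c\in\partial K,\ \eta=-c/|c|^2\}.$$

This set is compact and elementary, and $1+c^T\eta=0$ on it. Write $S=\Lambda(Z)$ as in Lemma 5. The function $P(\xi)\operatorname{dist}(\Lambda\xi,S)$ vanishes at every zero of $E$ in $[0,1]^l$. Lemma 3 therefore gives

$$P(\xi)^N\operatorname{dist}(\Lambda\xi,S)^N\le\kappa|E(\xi)|.$$

Take $\beta$ from Lemma 5 with this $N$, where $\zeta$ consists of $y$ and two spare coordinates. Write $(c,\eta)=\Lambda(w/b)$. By (5) and property (b), we have:

($\ast$) As $\omega\to0$ within $\{\beta>0\}$, the limit points of $(c,\eta)$ are exactly the points of $S$.

Multiply $\beta$ by $b_+^{k_0}$. This preserves (a)–(c) and ($\ast$).

**Step 2: Creating the thin region.** Introduce one more source coordinate $y_0$ and set

$$G_0=(y_0+\beta)_+-(y_0)_+\in\mathcal F,\qquad W=\{-\beta<y_0<0\}. \tag{8}$$

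The function $G_0$ equals $y_0+\beta$ on the open set $W$. It equals $\beta$ for $y_0>0$ and vanishes for $y_0<-\beta$. The remaining points form a null set. By (c), almost everywhere,

$$DG_0=\mathbf 1_W\,dy_0+O(|\omega|). \tag{9}$$

**Step 3: Turning the gradient.** By Lemma 4(iii), $\mathcal F$ contains functions $\mu_j(b,w,y_0)$, $j=1,\dots,d$, and $\mu_0(b,w,y)$ such that

$$\mu_j=\eta_jy_0,\qquad\mu_0=c^Ty$$

whenever $b>0$ is small and their other arguments are bounded by $b$ in the maximum norm. Let $\Psi$ first add $\mu_j$ to each $y_j$, and then add $\mu_0$ to $y_0$. By Lemma 4(ii), $G=G_0\circ\Psi\in\mathcal F$. Since $\Psi$ is bi-Lipschitz, the chain rule holds almost everywhere.

If $\Psi(\omega)\notin W$, then (9) gives $DG=O(|\omega|)$.

If $\Psi(\omega)\in W$, then the $y$- and $y_0$-coordinates of $\Psi(\omega)$ are $O(b^2)$ by (a) and (c). Undoing the two steps of $\Psi$ shows that the same holds for $\omega$. Near $\omega$, the $y_0$-component of $\Psi$ is therefore $(1+c^T\eta)y_0+c^Ty$. The derivatives of $c$ and $\eta$ are $O(1/b)$, so

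$$DG=(1+c^T\eta)\,dy_0+c^Tdy+O(|\omega|).$$

By ($\ast$), every limit of these gradients is $c^Tdy$ with $c\in\partial K$. Conversely, every such limit is attained. Indeed, $W$ is open, property (b) supplies points of $W$ in each required direction, and $\Psi$ does not change $b$ or $w$. Hence $\partial_{\rm C}G(0)=\{c^Tdy:c\in K\}$. Also, $0\le G\le\beta\circ\Psi=O(|\omega|^{k_0})$.

**Step 4: Assembling the system.** Choose a stage $F$ that realizes $[r_3\mathrel{+}=G]$. Rescale and shift time so that $F$ vanishes outside $\theta\in[1/3,2/3]$. The autonomous system

$$\dot\theta=1,\qquad\dot z=F(\theta,z) \tag{10}$$

has the form (1). Near the origin, its time-one flow adds $1$ to $\theta$, adds $G(\omega)$ to $r_3$, and fixes all other coordinates. Listing $y$ first and $r_3$ last gives (4).

**Step 5: The semialgebraic case.** If $K$ is semialgebraic, then so is the closed set $S$. Hence $S=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ for finitely many polynomials [20, Theorem 2.7.2]. Take $l=2d$, and let $\Lambda$ map the open cube onto a box containing $S$.

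For each $i$, replace the last function in (6) by the polynomials $b^\nu(p_{ij}(\Lambda(w/b))+b)$, with $\nu$ large. Let $\beta$ be the sum over $i$ of the corresponding products (7). Then ($\ast$), property (c), and the bounds on $w,y,v$ still hold. These are all that Steps 2–4 require, and no spare coordinates are needed. The state $(\theta,b,v,w,y_0,y,r)$ has dimension $3d+7$. ∎

## IV. Consequences for the all-elements PSF

Theorem 1 uses a transient state. In applications, non-smoothness typically arises at an equilibrium on a switching surface, such as a contact at rest. The next theorem shows that the filter is equally general there.

**Theorem 2 (Feasible sets).** Let $V\subset\mathbb R^d$ be compact and convex, with $0\in\operatorname{int}V$. The following statements are equivalent:

(i) $V$ is elementary.

(ii) $V$ is the feasible set of the all-elements PSF at some state, for some continuous PWA plant and backup controller and some semialgebraic $h_X,h_{\rm b},\alpha,\alpha_{\rm b}$.

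(iii) $V$ is the feasible set at $x=0$, with $T=1$, for some plant $\dot x=f_{\rm b}(x)+Bu$ with $\pi_{\rm b}=0$ and the following properties:

- $f_{\rm b}$ is continuous, piecewise linear on cones, and globally contracting;
- $h_X$ and $h_{\rm b}$ are PWA, and $X$, $S_{\rm b}$, $U$ are polytopes;
- $\alpha$ and $\alpha_{\rm b}$ are linear, and Assumption 1 holds.

*Proof.* Statement (iii) implies (ii). Proposition 1 and Lemma 2 show that (ii) implies (i). The remaining implication is proved in Appendix B. ∎

**Corollary 1 (No exact conic reformulation).** There is a filter as in Theorem 2(iii), with two inputs, whose feasible set is not the projection of any finite system of polynomial, binary, semidefinite, exponential-cone, and power-cone constraints.

*Proof.* Take $V=\{u:|u_1|\le1,\ -1\le u_2\le\cos u_1\}$. The projection of any system of the listed type is definable in the real exponential field with constants. If $V$ were definable there, so would be the sine function on an open interval. This contradicts Bianconi's theorem [21]. ∎

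The construction also limits approximation.

**Corollary 2 (Hardness of approximation).** From an exp-sine polynomial $E$ with rational coefficients, one can compute a system (1) with rational data such that:

- if $E$ has no zero in $[0,1]^l$, then $\partial_{\rm C}\phi_{\rm b}(0,1)=\{I\}$;
- otherwise, $\partial_{\rm C}\phi_{\rm b}(0,1)$ is a segment of length one.

Distinguishing these two cases is NP-hard when the dimension is part of the input and the regions are listed explicitly.

*Proof.* Replace the last function in (6) by $b^{2\nu+1}-\tilde E^2$. Use the system (10) with $G=G_0$ from (8). The constructions in Appendix A are effective and involve only rational data.

Now $\beta>0$ forces $E(w/b)=O(\sqrt b)$. If $E$ has no zero in the closed cube, then $G$ vanishes near the origin. If $E$ has a zero, interior points $\xi$ within distance $b$ of it satisfy $\hat E=O(b)$. The set $W$ then accumulates at the origin, and (9) gives $\partial_{\rm C}G(0)=[0,1]\,dy_0$.

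For hardness, encode a subset-sum instance by

$$E=\sum_j\xi_j^2(1-\xi_j)^2+\Big(\sum_ja_j\xi_j-a_0\Big)^2.$$

Only Lemma 4(i) and (ii) are needed. Each product or substitution uses a bounded number of copies of the stages for its arguments. Evaluating (7) by a balanced product tree therefore takes polynomially many basic stages. Each occupies its own slab in $\theta$ and has a bounded number of regions. ∎

**Remark 1.** Any algorithm that approximates Clarke sensitivities to Hausdorff distance $1/5$ would decide whether an exp-sine polynomial has a zero in a cube. We know of no unconditional algorithm for that problem. The decision procedures of [22] rely on Schanuel's conjecture.

## V. Regularity and safety

### A. Regularity away from the critical set

Let $g$ be an affine function with unit gradient that defines a facet of $\mathcal R_i$. Let $L_i$ denote the Lie derivative along $D_ix+d_i$, and put $J_{i,g}=(g,L_ig,\dots,L_i^ng)$. Adapting the critical set of [1], define

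$$\mathcal C=\bigcup_{i,g}\{x\in\mathcal R_i:\ J_{i,g}(x)=0\}.$$

**Theorem 3 (Sharp regularity).** Suppose that $\phi_{\rm b}(x_0,\tau)\notin\mathcal C$ for all $\tau\in[0,T]$. Then, near $x_0$ and uniformly in $\tau\in[0,T]$, the map $\phi_{\rm b}(\cdot,\tau)$ is of class $C^{1,1/n}$. Its Jacobian is the only element of (3). For every $n\ge2$, the exponent $1/n$ cannot be increased.

*Proof.* See Appendix C for the estimate and Section VI-B for sharpness. ∎

### B. Safety with a single element

Although (3) does not generate the Clarke sensitivity, each of its elements gives the correct derivative along any trajectory at almost every time. This is the chain rule of [9], and it has the following consequence.

**Proposition 2 (One element suffices).** Let $h_X$ and $h_{\rm b}$ be continuous selections of finitely many $C^1$ functions. Extend $\alpha$ and $\alpha_{\rm b}$ by zero to negative arguments. Let $x(\cdot)$ be a trajectory of the plant under a bounded measurable input, with $x(0)\in\Phi$.

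Suppose that, for almost every $t$, the terminal inequality and each $\tau$-inequality in (2) hold for at least one Clarke gradient $p$ and at least one $Q$ from the corresponding set $Q_{\rm A}$. Then $x(t)\in\Phi$ for all $t$.

*Proof.* See Appendix D. ∎

**Remark 2.** Proposition 2 does not assert that a discontinuous filter has closed-loop solutions. It also does not cover sampled implementations.

## VI. Case studies

### A. Inverted pendulum

The pendulum with an elastic wall in [1] has horizon $T=1$ and backup modes

$$D_1=\begin{bmatrix}0&1\\-2&-3\end{bmatrix}\ \ (x_1\ge0),\qquad D_2=\begin{bmatrix}0&1\\-4&-3\end{bmatrix}\ \ (x_1\le0).$$

At the origin, $Q_{\rm A}(0,1)=\{e^{D_1},e^{D_2}\}$.

Consider the trajectory that passes through $(0,-1)$ at time $s\in(0,1)$. Its first coordinate at time $s+t$ is $e^{-2t}-e^{-t}>0$ for $t<0$. For $0<t\le1$, it is $-\frac2{\sqrt7}e^{-3t/2}\sin(\sqrt7t/2)<0$. By Theorem 3, the time-one sensitivity at its initial state is

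$$Q_s=e^{(1-s)D_2}e^{sD_1}.$$

The flow is positively homogeneous, so $Q_s\in\partial_{\rm C}\phi_{\rm b}(0,1)$ for every $s$.

The derivative $dQ_s/ds=2e^{(1-s)D_2}e_2e_1^Te^{sD_1}$ has row space spanned by $(2e^{-s}-e^{-2s},\ e^{-s}-e^{-2s})$. This direction varies with $s$, so the curve $Q_s$ does not lie on a line. Thus $\operatorname{conv}Q_{\rm A}$ misses part of the Clarke sensitivity in this example as well.

### B. Chain of integrators

For $n\ge2$, consider

$$\dot x_1=1,\qquad\dot x_k=x_{k-1}\ \ (1<k<n),\qquad\dot x_n=x_{n-1}+(x_n)_++u,$$

with $\pi_{\rm b}=0$ and $T=2$. The critical set is empty. The sensitivity of $x_n(2)$ to $x_n(0)$ is

$$q(x)=\exp\big(\operatorname{meas}\{t\in[0,2]:x_n(t)>0\}\big).$$

Let $x^\varepsilon$ be the initial state whose trajectory is at $-\varepsilon e_n$ at time $1$. Then $|x^\varepsilon-x^0|=O(\varepsilon)$. While it is negative, $x_n(t)=(t-1)^n/n!-\varepsilon$. The sign of $x_{n-1}$ permits at most one zero of $x_n$ on each side of $t=1$.

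For small $\varepsilon>0$, the measure above therefore decreases by $(n!\varepsilon)^{1/n}$ if $n$ is odd, and by twice that amount if $n$ is even. Hence $q$ is not Hölder at $x^0$ with any exponent above $1/n$.

The filter inherits this exponent. Take $h_X\equiv1$, $h_{\rm b}=\min_kx_k$, $\alpha_{\rm b}=\mathrm{id}$, $U=[-4,4]$, and $\pi_{\rm r}=-4$. Assumption 1 holds. The trajectory from $x^0$ ends at $x_k=1/k!$ for $k<n$ and at $x_n=\sum_{j\ge n}1/j!<1/(n-1)!$. Thus $h_{\rm b}=x_n$ near the endpoint.

Since $D\phi_{\rm b}\,f_{\rm b}=f_{\rm b}\circ\phi_{\rm b}$, the constraints (2) reduce near $x^0$ to

$$q(x)u\ge-m(x),\qquad m(x)=x_{n-1}(2)+2x_n(2).$$

The function $m$ is Lipschitz with $0<m<3$, and $q\ge1$. Therefore $\pi_{\rm safe}=-m/q$, which is not Lipschitz at $x^0$. Exactly one constraint is active, and its coefficient is nonzero. Linear independence of the active constraints near a state thus does not make a PWA filter Lipschitz there.

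## VII. Conclusions and future work

Up to affine isomorphism, the Clarke sensitivities of continuous PWA systems are exactly the nonempty compact convex elementary sets. Those with the origin in their interior also occur as feasible sets of the all-elements PSF at a stable equilibrium. This rules out a general exact reformulation in the standard conic formats. Away from the critical set, the sensitivity has the sharp Hölder exponent $1/n$. For piecewise $C^1$ constraints, one product of matrix exponentials still suffices to certify the safety of a trajectory.

Our constructions use auxiliary states and many regions. It remains open which matrix sets occur in a prescribed dimension, or with a prescribed number of regions. Another question is how to build tight outer approximations of the Clarke sensitivity for structured models such as contact and saturation.

## Appendix

### A. Proof of Lemma 4

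**(i)** Let $g$ be continuous, PWA, independent of $z_j$, and zero at the origin. Put $\bar g=\operatorname{clip}_1(g)$. Consider the two stages

$$\dot z_j=\operatorname{clip}_{1/2}(\theta+\bar g)-\operatorname{clip}_{1/2}(\theta),\qquad\dot z_j=(|\bar g|-|\theta|)_+, \tag{11}$$

with all other coordinates at rest. Their right-hand sides integrate to $\bar g$ and $\bar g^2$. Hence $[z_j\mathrel{+}=g]$ and $[z_j\mathrel{+}=g^2]$ belong to $\mathcal G$. By polarization, so does $[r_3\mathrel{+}=r_1r_2]$.

Composition gives sums in $\mathcal F$, and linear conjugation gives scalar multiples. Linear conjugation also shows that a function in $\mathcal F$ can be added to any of the three registers.

Let $g_1,g_2\in\mathcal F$ and $\epsilon_1,\epsilon_2\in\{0,1\}$. Add $\epsilon_1g_1$ to $r_1$ and $\epsilon_2g_2$ to $r_2$, apply $[r_3\mathrel{+}=r_1r_2]$, and undo the first two additions. The result is

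$$[r_3\mathrel{+}=(r_1+\epsilon_1g_1)(r_2+\epsilon_2g_2)].$$

The alternating sum of these four increments is $g_1g_2$.

**(ii)** Linear changes of $\omega$ are conjugations. For a substitution, apply in order

$$[r_1\mathrel{+}=q],\qquad[\omega_j\mathrel{+}=r_1],\qquad[r_1\mathrel{+}=-q],\qquad[\omega_j\mathrel{+}=-r_1].$$

Since $q$ does not depend on $\omega_j$, the result is $[\omega_j\mathrel{+}=q]$. Conjugating $[r_3\mathrel{+}=g]$ by this map performs the substitution.

The next two parts use one observation. Suppose that a stage moves $\omega$ and $r_3$ at rates depending only on $(\theta,\omega)$. Then the total increment of $r_3$ lies in $\mathcal F$. To see this, follow the stage by the inverse of the same stage with the $r_3$-equation removed.

**(iii)** Use the stage

$$\dot a=-\min\{b_+,(2-|\theta|)_+\},\qquad\dot r_3=\min\{a_+,(1-|\theta|)_+\}.$$

Let $0<b<1/2$ and $s=\theta+1\in[0,2]$. Then $a(\theta)=a'-bs$, where $a'=a-b+b^2/2$ in terms of the initial values.

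If $0\le a'\le b$, the graph of $\dot r_3$ is a triangle with base $a'/b$ and height $a'/(1+b)$. The increment is $a'^2/(2b(1+b))$. Substitute $a\mapsto a+b-b^2/2$ and multiply by $2(1+b)$. This gives $H(a,b)\in\mathcal F$ with $H=a^2/b$ for $0\le a\le b$. For $|a|,|y|\le b$, we then have

$$H(a+y+2b,4b)-H(a-y+2b,4b)-2y=ay/b.$$

**(iv)** Let $\omega'=(a,b,\zeta_1,\zeta_2)$ and $\varrho(\theta)=\min\{\theta,1-\theta\}_+$. For a matrix $A$ and a row vector $p$, use the stage

$$\dot\omega'=\operatorname{clip}_{\varrho(\theta)}(A\omega'),\qquad\dot r_3=\operatorname{clip}_{\varrho(\theta)}((p\omega')_+).$$

Clipping is active on $[0,1]$ only during two intervals of length $O(|\omega'|)$, and all velocities are $O(|\omega'|)$. The increment of $r_3$ is therefore

$$\int_0^1(pe^{A\theta}\omega')_+\,d\theta+O(|\omega'|^2).$$

First take $\dot a=a-b$ and $\dot b=b$, with output $a$. The integral is

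$$\int_0^1e^\theta(a-\theta b)_+\,d\theta=be^{a/b}-a-b.$$

Next put $Y_1=a+\mathrm i\zeta_1$ and $Y_2=b+\mathrm i\zeta_2$. Take $\dot Y_1=\mathrm iY_1-Y_2$ and $\dot Y_2=\mathrm iY_2$, with output $\operatorname{Im}Y_1$. This output is $(a-\theta b)\sin\theta+O(b^2)$, so the integral is $a-b\sin(a/b)+O(b^2)$. Removing the linear terms completes the proof. ∎

### B. Proof of Theorem 2

Assume (i), and put $K=\{c:\ c^Tu\ge-1\ \ \forall u\in V\}$. This set is compact, convex, and elementary, and it has $0$ in its interior. By the bipolar theorem,

$$V=\{u:\ c^Tu\ge-1\ \ \forall c\in K\}. \tag{12}$$

At the origin of a homogeneous system, the Clarke sensitivity collects Jacobians from the whole state space. We must therefore control large initial states and runs that begin partway through a computation.

**Step 1: A gate with a margin.** Let $\delta(c)=\operatorname{dist}(c,\mathbb R^d\setminus K)$. Write $\operatorname{int}K=\Lambda(Z)$ as in Lemma 5. The function $|E|+\delta\circ\Lambda$ is positive on the open cube, so Lemma 3 gives

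$$P^N\le\kappa(|E|+\delta\circ\Lambda).$$

Take $\beta$ from Lemma 5 with this $N$. Here $\zeta$ consists of $y,\hat y\in\mathbb R^d$ and two spare coordinates. Write $c=\Lambda(w/b)$. Wherever $\beta>0$ near the origin, (5) gives $\delta(c)\ge\sqrt b/(2\kappa)$. Since $\delta$ is concave on $K$ and $\delta(0)>0$, it follows that

$$\delta(tc)\ge\sqrt b/(2\kappa)\qquad\forall t\in[0,1]. \tag{13}$$

Let $\mu_0$ be as in Section III-C, and set

$$G=(y_0+\mu_0+\beta)_+-(y_0+\mu_0)_+\in\mathcal F.$$

On $\{\beta=0\}$ we have $G=0$, so $DG=0$ almost everywhere there. Almost everywhere on $\{\beta>0\}$,

$$D_yG=\chi c^T+O(b),\qquad D_{\hat y}G=O(b), \tag{14}$$

where $\chi$ is the indicator of the open set $W'=\{-\beta<y_0+\mu_0<0\}$.

Fix a stage $F$ that realizes $[r_3\mathrel{+}=G]$. The implied constants below do not depend on the small parameter $\rho$ introduced next.

**Step 2: Input and output.** Add a clock $\dot\theta=1$ and an output coordinate $o$. Run the following phases on successive disjoint intervals of $\theta$:

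1. Set $\dot y=\operatorname{clip}_{\Gamma_+}(\hat y/\rho)$, where $\Gamma=\frac12-|\theta|-\|z\|_\infty/\rho$.
2. Run the stage $F$.
3. Let $\dot o$ be $\rho$ times the first right-hand side in (11), with $g=r_3$ and with time shifted.

Coordinates not mentioned in a phase are at rest. Choose a horizon longer than the whole program, and let $\mathcal J\in\mathbb R^d$ be the gradient of the final value of $o$ with respect to the initial value of $\hat y$.

We claim that, for small $\rho$, we have $\mathcal J\in K$ at almost every initial state. We also claim that the values of $\mathcal J$ outside any null set are dense in $K$.

Any portion of Phase 3 adds to $o$ a $\rho$-Lipschitz function of $r_3$. For $|r_3|<1$, its derivative is $\rho\lambda'$ with $\lambda'\in[0,1]$. If the whole phase is executed, $\lambda'=1$. Up to a null set of initial states, there are three cases.

*Case 1: The run ends before Phase 3.* Then $\mathcal J=0\in K$.

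*Case 2: Initially $\theta>1/2$ or $\|z\|_\infty>\rho/2$.* Phase 1 does nothing at this state or at nearby states. Every portion of Phase 2 has a Lipschitz constant independent of $\rho$. Hence $\mathcal J=O(\rho)$, which lies in $K$.

*Case 3: Initially $\theta<1/2$ and $\|z\|_\infty<\rho/2$, and the run reaches Phase 3.* Phase 1 preserves the cube $\|z\|_\infty<\rho/2$, because all points outside it are at rest. Phase 2 is then executed in full and adds exactly $G$ to $r_3$. Phase 1 is bi-Lipschitz, so the chain rule holds almost everywhere. If $\beta=0$ after Phase 1, then $\mathcal J=0$ almost everywhere.

Suppose instead that $\beta>0$ after Phase 1. That phase changes neither $b$ nor $\hat y$. Put $s=\hat y/\rho$. Since $b<\rho$ and $|\hat y|<b^4$, we have $|s|<b^3$. The quantity $\|z\|_\infty/\rho$ therefore changes by at most $b^2$ during Phase 1. Consequently, the times at which $|\Gamma|\le2b^3$ have total length $O(b^2)$.

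At all other times, the equation is $\dot y=s$ or $\dot y=0$, both for this initial state and for all sufficiently close ones. At the exceptional times, its right-hand side is $O(1)$-Lipschitz in $s$ and $O(1/\rho)$-Lipschitz in $y$. Since $b^2/\rho<b$, Gronwall's inequality gives, at the end of the phase,

$$\partial y/\partial s=\lambda I+O(b).$$

Here $\lambda\in[0,1]$ is the time spent with $\Gamma>2b^3$. Combining this with (14) yields

$$\mathcal J=\lambda\lambda'\chi c+O(b). \tag{15}$$

By (13), this vector lies in $K$ when $\rho$ is small.

For density, start the clock so that all three phases are executed. Let $z\to0$ along states that Phase 1 maps into $W'$, with $w/b\to\xi\in Z$. Such states can be chosen outside any null set, by Lemma 5(b) and the openness of $W'$. Then $\lambda\to1$ and $\lambda'=\chi=1$. By (15), $\mathcal J\to\Lambda\xi$, which is an arbitrary interior point of $K$. This proves both claims.

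**Step 3: Homogenization.** Rescale time so that the horizon is $1$. Denote the resulting field by $f_0(x')$ and its flow by $\phi_0$. Add a coordinate $\sigma$ and define

$$\hat f(\sigma,x')=\big(0,\ |\sigma|f_0(x'/|\sigma|)\big),$$

extended continuously to $\sigma=0$. This field is continuous and piecewise linear on finitely many polyhedral cones. For $\sigma\ne0$, its flow is

$$\hat\phi\big((\sigma,x'),t\big)=\big(\sigma,\ |\sigma|\phi_0(x'/|\sigma|,t)\big).$$

The Jacobians of $\hat\phi$ are constant along rays, and their $(o,\hat y)$-blocks are the vectors $\mathcal J^T$. Let $B_0$ be the matrix that inserts $\mathbb R^d$ into the $\hat y$-coordinates. Step 2 and the two facts following Definition 1 give

$$e_o^T\,\partial_{\rm C}\hat\phi(0,1)\,B_0=\{c^T:c\in K\}. \tag{16}$$

**Step 4: The filter.** Let $L$ be the Lipschitz constant of $\hat f$ in the maximum norm, and fix $\gamma>2L$. Put

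$$f_{\rm b}(x)=\hat f(x)-\gamma x,\qquad B=\gamma e^\gamma B_0,\qquad\alpha(s)=\alpha_{\rm b}(s)=\gamma s,$$

$$h_X=\min\{1,\ 3-\|x\|_\infty\},\qquad h_{\rm b}=\min\{1+o,\ 2-\|x\|_\infty\}.$$

Let $U$ be a polytope containing $V$. The field $f_{\rm b}$ is contracting. By homogeneity, its flow is $e^{-\gamma t}\hat\phi$.

An active piece of $h_{\rm b}$ has the form $a+px$, with $a\ge1$ and $p$ a signed coordinate row. On $S_{\rm b}$ it satisfies

$$pf_{\rm b}\ge-2L+\gamma a-\gamma h_{\rm b}\ge-\gamma h_{\rm b}.$$

Also $S_{\rm b}\subseteq X$ and $0\in U$, so Assumption 1 holds.

The backup trajectory from $0$ is constant. Near $0$, we have $h_X=1$ and $h_{\rm b}=1+o$. The first line of (2) therefore holds for every input. By (16), the second line reads $\gamma c^Tu\ge-\gamma$ for all $c\in K$. By (12), the feasible set is $V$. ∎

### C. Proof of Theorem 3

The set $\mathcal C$ is closed. Hence the trajectories from a small closed ball around $x_0$ stay, on $[0,T]$, in a compact set disjoint from $\mathcal C$. On the part of this compact set in $\mathcal R_i$, we have $\|J_{i,g}\|_\infty\ge c_0$ for some $c_0>0$.

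Split each such trajectory into at most $M$ arcs by Lemma 1. Along an arc in $\mathcal R_i$, the function $y(s)=g(\phi_{\rm b}(x,s))$ has uniformly bounded derivatives up to order $n+1$. The arc therefore splits into a bounded number of intervals, on each of which $|y^{(k)}|\ge c_0/2$ for one fixed $k\le n$.

For $k\ge1$, the one-dimensional sublevel estimate [23] states that $\{|y|\le\varepsilon\}$ has measure $O(\varepsilon^{1/k})$ on such an interval. For $k=0$, this set is empty when $\varepsilon<c_0/2$. Thus, uniformly in $x$, the trajectory spends time $O(\varepsilon^{1/n})$ within distance $\varepsilon$ of a facet hyperplane of its current region. In particular, it spends no time on region boundaries, so (3) has a single element $Q(x,\tau)$.

Let $L$ be the Lipschitz constant of $f_{\rm b}$, and let $i(s)$ be the region of the current arc. The difference $\Delta(s)=\phi_{\rm b}(x',s)-\phi_{\rm b}(x,s)$ satisfies

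$$\dot\Delta=D_{i(s)}\Delta+R(s),\qquad|R(s)|\le2L|\Delta(s)|,\qquad|\Delta(s)|\le e^{LT}|x'-x|.$$

Moreover, $R(s)=0$ unless $\phi_{\rm b}(x',s)\notin\mathcal R_{i(s)}$. This can happen only when $\phi_{\rm b}(x,s)$ is within $|\Delta(s)|$ of a facet hyperplane. Variation of constants now gives

$$\big|\phi_{\rm b}(x',\tau)-\phi_{\rm b}(x,\tau)-Q(x,\tau)(x'-x)\big|=O(|x'-x|^{1+1/n}),$$

uniformly in $x$, $x'$, and $\tau$. Hence $Q$ is the Jacobian.

On a smaller ball, apply this estimate to the pairs $(x,x')$, $(x,x'+v)$, and $(x',x'+v)$, with $|v|=|x'-x|$. Subtracting gives $\|Q(x',\tau)-Q(x,\tau)\|=O(|x'-x|^{1/n})$. ∎

### D. Proof of Proposition 2

We include a direct proof of the chain rule in the PWA case. The map $Y(t,s)=\phi_{\rm b}(x(t),s)$ is locally Lipschitz. The function $f_{\rm b}(Y)-D_iY-d_i$ vanishes on $\{Y\in\mathcal R_i\}$, so its derivative vanishes almost everywhere on that set. By Fubini's theorem, for almost every $t$ and then almost every $s$,

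$$\partial_t[f_{\rm b}(Y)]=D_i\,\partial_tY\qquad\text{for every }i\text{ with }Y(t,s)\in\mathcal R_i.$$

Fix such a $t$ at which $\dot x(t)$ exists. Differentiate

$$Y(t,\tau)=x(t)+\int_0^\tau f_{\rm b}(Y(t,s))\,ds$$

using dominated convergence. This shows that $\partial_tY(t,\cdot)$ solves the linear variational equation for every choice of modes in (3). Consequently,

$$\partial_tY(t,\tau)=Q\dot x(t)\qquad\forall Q\in Q_{\rm A}(x(t),\tau).$$

Now fix $\tau$ and put $\eta(t)=h_X(Y(t,\tau))$. By the same argument about zero sets, for almost every $t$ we have $\dot\eta=p\,\partial_tY$ for the gradient $p$ of each active piece of $h_X$. Every Clarke gradient is a convex combination of these gradients [24, Proposition 4.3.1].

The hypothesis therefore gives $\dot\eta\ge-\alpha(\eta)$ almost everywhere. In particular, $\eta$ is nondecreasing while it is negative. Since $\eta(0)\ge0$, it never becomes negative. This holds for every $\tau\in[0,T]$, and the same reasoning applies to $h_{\rm b}(Y(t,T))$. Hence $x(t)\in\Phi$. ∎
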